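\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\br}{\boldsymbol{r}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cov}{Cov}

\title{Stable Variable Selection via One Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of \emph{Stable Learning via Sparse Variable Independence}
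states that Lasso recovers the signs of the regression coefficients, despite a
nonlinear term in the outcome, with a failure probability exponentially small in
$n^c$, where $0\le c<1$. Standard proofs of such results go through optimality
conditions and a dual certificate. In this paper, we give a short proof that uses
neither. One change of variables splits the Lasso objective into three terms, and
a single point minimizes all three. The statement itself needs one correction: for
$c>0$ it is false if the noise is only assumed to have finite variance. We prove it
as stated for $c=0$. For $c>0$ we prove it, with a faster rate, whenever the noise
satisfies $\E\exp(a|\epsilon|^{2c/(1+c)})<\infty$ for some $a>0$. We also show that
this condition is necessary when the covariates have nonsingular covariance. For
such covariates, the proof therefore covers every case in which the theorem is true.
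\end{abstract}

\section{Introduction}

Stable learning seeks predictors that remain accurate under an unknown covariate
shift. It divides the covariates into stable variables $S$, which determine the
regression function, and unstable variables $V$, which should be discarded.
\citet{yu2022} argue that a sparsity penalty can discard $V$ even when some
correlation with $S$ remains. Their main theorem says that, under the
irrepresentable condition of \citet{zhao2006}, Lasso selects exactly $S$ with a
probability that tends to one at an exponential rate.

Their proof imports a lemma of \citet{zhao2006}, which rests on the
Karush--Kuhn--Tucker (KKT) conditions. It then finds the Gaussian limits of two
transformed noise vectors, bounds their covariance matrices, and applies Gaussian
tail bounds. The last step has a gap, because convergence in distribution gives no
rate at thresholds that grow with $n$. The simplest rigorous route that we know of
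is the primal--dual witness method \citep{wainwright2009} combined with a
concentration inequality. That method characterizes minimizers by subgradients,
solves a restricted problem, constructs a dual vector, checks its strict
feasibility, and deduces uniqueness in a further step.

In this paper, we work with the objective directly. After $V$ is regressed on $S$,
the objective becomes a sum of three terms that can be minimized by inspection.
Optimality, uniqueness and the signs are all read off at once. Randomness enters
through a single event about plain i.i.d.\ sums.

Our contributions are as follows:
\begin{itemize}
\item We give a self-contained proof of sign recovery that needs no KKT
conditions, dual vector, separate uniqueness argument or central limit theorem.
\item We show that the published rate is false under finite variance alone. We
identify the exact condition on the noise that is missing, and under it we obtain
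the published bound for every value of its constant $M$.
\end{itemize}

\section{Problem Definition}

\emph{Notations}: $X=(S,V)\in\mathbb{R}^{p_s}\times\mathbb{R}^{p_v}$ is the
covariate vector, with $p_s,p_v\ge1$ fixed. Its covariance matrix $\Sigma$ has blocks
$\Sigma_{ss},\Sigma_{sv},\Sigma_{vs},\Sigma_{vv}$. Bold letters are reserved for
arrays with one row per observation. We observe $n$ i.i.d.\ samples from the model
\begin{equation}
\bY=\bX\beta+\bu=\bS\beta_s+\bu,\qquad u_i=g(S_i)+\epsilon_i,
\end{equation}
where $\beta=(\beta_s,0)$ and no entry of $\beta_s$ is zero. We write
$s=\sign(\beta_s)$. Lasso with parameter $\lambda=\lambda_n$ minimizes
\begin{equation}
L(b)=\|\bY-\bX b\|_2^2+\lambda\|b\|_1 .
\end{equation}
The hypotheses of \citet{yu2022} are the following.

\begin{assumption}[Data generation]\label{as:data}
$\E X=0$ and $\E[Xg(S)]=0$. Almost surely $\|X\|_2\le B$ and $|g(S)|\le\delta$. The
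noise $\epsilon$ is independent of $X$, with mean $0$ and variance $\sigma^2<\infty$.
\end{assumption}

\begin{assumption}[Irrepresentable condition]\label{as:ic}
For a constant vector $\eta$ with $\eta_0=\min_j\eta_j>0$, the sample covariances satisfy,
entry by entry,
\begin{equation}\label{eq:ic}
\big|\Cov^{(n)}(V,S)\,\Cov^{(n)}(S)^{-1}s\big|\le\mathbf{1}-\eta .
\end{equation}
\end{assumption}

Here the sample covariances are the blocks of $\bX^T\bX/n$. Subtracting sample means
would change neither of our theorems. Since Equation~\ref{eq:ic} describes a random
event, we only ask that its probability not tend to zero. This includes the case
where it holds almost surely.

\begin{definition}[Admissible sequence and failure probability]
A sequence $\lambda_n>0$ is $c$-admissible if $\lambda_n=o(n)$ and
$\lambda_n=\omega(n^{(1+c)/2})$. Lasso succeeds if $L$ has a unique minimizer
$\hat\beta$ and $\sign(\hat\beta)=\sign(\beta)$. We denote by $\pi_n$ the probability
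that it does not succeed.
\end{definition}

No sequence is $1$-admissible, so we take $0\le c<1$ throughout.

\begin{problem}[Exponential sign recovery]\label{prob}
Decide whether there is a constant $M>0$, depending only on $\delta,B,\Sigma$, such
that every $c$-admissible sequence satisfies
\begin{equation}\label{eq:claim}
\pi_n=o\Big(n^{-c/2}\exp\Big(-\frac{\eta_0^2}{8M^2}\,n^c\Big)\Big).
\end{equation}
\end{problem}

The theorem of \citet{yu2022} asserts that the answer is yes under
Assumptions~\ref{as:data} and~\ref{as:ic}.

\section{Method}

\subsection{Decorrelation by Regression}

\paragraph{General idea}
The squared loss couples the stable and unstable coefficients through $\bS^T\bV$.
We remove this coupling by regressing $\bV$ on $\bS$. Whenever $\bS^T\bS$ is
invertible, set
\begin{equation}
Q=(\bS^T\bS)^{-1}\bS^T\bV,\qquad \bR=\bV-\bS Q,\qquad q=Q^Ts .
\end{equation}
Then $\bS^T\bR=0$, and $q$ is the vector that appears in Equation~\ref{eq:ic}.

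\paragraph{Splitting the objective}
For $b=(b_s,v)$, put $w=b_s+Qv$. The map $b\mapsto(w,v)$ is a bijection, and
\[
\bX b=\bS w+\bR v,\qquad (\bY-\bS w)^T\bR=\bu^T\bR,\qquad s^Tb_s=s^Tw-q^Tv .
\]
Expanding the square in $L$ therefore gives
\begin{equation}\label{eq:split}
L(b)=F(w)+H(v)+\lambda\big(\|b_s\|_1-s^Tb_s\big),
\end{equation}
where
\begin{align*}
F(w)&=\|\bY-\bS w\|_2^2+\lambda s^Tw,\\
H(v)&=\|\bR v\|_2^2-2\bu^T\bR v+\lambda\big(\|v\|_1-q^Tv\big).
\end{align*}

Each term has one role. $F$ is a strictly convex quadratic, whose minimizer will be
close to $\beta_s$. $H$ will be smallest at $v=0$, because the irrepresentable
condition leaves a penalty of about $\lambda\eta_0\|v\|_1$ to absorb the noise. The
last term is nonnegative, and it vanishes when $b_s$ has the correct signs.

\subsection{Sign Recovery and Its Rate}

Minimizing the three terms gives our main result. Both theorems below are proved in
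the appendix.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:data} and~\ref{as:ic} hold, and let $\lambda_n$ be
$c$-admissible.
\begin{enumerate}
\item[(i)] With no further assumption, $\pi_n=o(n^{-c})$.
\item[(ii)] If $c>0$ and
\begin{equation}\label{eq:tail}
\E\exp(a|\epsilon|^{\alpha})<\infty\ \text{ for some }a>0,
\qquad\text{where }\alpha=\frac{2c}{1+c},
\end{equation}
then $\pi_n\le\exp(-\omega(n^c))$.
\end{enumerate}
Hence Equation~\ref{eq:claim} holds for every $M>0$ if $c=0$ or if
Equation~\ref{eq:tail} holds.
\end{theorem}

In particular, there is no constant to compute, and one may take $M=1$.
Equation~\ref{eq:tail} is absent from the published statement. The next theorem
shows that no proof can do without it. It is not used in proving
Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:converse}
Let Assumptions~\ref{as:data} and~\ref{as:ic} hold, and let $\Sigma$ be nonsingular.
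There is a constant $D>0$ such that, for every sequence $\lambda_n\to\infty$ and all
large $n$,
\begin{equation}\label{eq:lower}
\pi_n\ge\tfrac12\,P(|\epsilon|>D\lambda_n).
\end{equation}
If $c>0$ and Equation~\ref{eq:tail} fails, then some $c$-admissible sequence
violates Equation~\ref{eq:claim} for every $M>0$.
\end{theorem}

Thus, for nonsingular $\Sigma$ and $c>0$, the answer to Problem~\ref{prob} is yes if
and only if Equation~\ref{eq:tail} holds.

\section{Examples}

\paragraph{Light tails}
Gaussian, bounded and sub-exponential noise satisfy Equation~\ref{eq:tail} for every
$c\in(0,1)$. For them the published conclusion holds over its whole range.

\paragraph{Weibull tails}
Let $\Sigma$ be nonsingular, and let $\epsilon$ be symmetric with
$P(|\epsilon|>x)=\exp(-x^\gamma)$, where $0<\gamma<1$. The published conclusion holds
exactly when $\alpha\le\gamma$, that is, when $c\le\gamma/(2-\gamma)$.

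\paragraph{A counterexample to the published statement}
Let $S$ and $V$ be independent and uniform on $\{\pm1\}$ and $\{\pm\frac12\}$
respectively. Take $\beta_s=1$ and $g=0$, and let $\epsilon$ follow Student's $t$
distribution with three degrees of freedom. Assumption~\ref{as:data} holds with
$\sigma^2=3$. Since $\bS^T\bS=n$ and $|\bS^T\bV|\le n/2$, Equation~\ref{eq:ic} holds
for every sample with $\eta=\frac12$. For $c=\frac12$ and $\lambda_n=n^{4/5}$,
Equation~\ref{eq:lower} gives $\pi_n=\Omega(n^{-12/5})$. Equation~\ref{eq:claim}
would make $\pi_n$ exponentially small in $\sqrt n$.

\section{Conclusion}

In this paper, we derived the selection of stable variables by Lasso from one
algebraic identity and one tail bound for i.i.d.\ sums. The same identity showed
that the exponential rate of \citet{yu2022} requires a tail condition on the noise,
and that the condition we use is the weakest possible.

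\appendix
\section{Appendix}

\subsection{Proofs}

Part (ii) of Theorem~\ref{thm:main} uses a tail bound of classical type
\citep{nagaev1969,brosset2020}, which we prove in full.

\begin{lemma}\label{lem:tail}
Let $0<\alpha<1$ and $\kappa>0$. Let $Z,Z_1,Z_2,\dots$ be i.i.d.\ with $\E Z=0$ and
$K=\E[Z^2e^{\kappa|Z|^\alpha}]<\infty$. If $t=t_n$ satisfies $t^{2-\alpha}=\omega(n)$,
then $P(|\sum_{i=1}^nZ_i|>t)\le4e^{-\kappa t^\alpha/2}$ for all large $n$.
\end{lemma}

\begin{proof}
Put $\theta=\kappa t^{\alpha-1}$, so that $\theta z\le\kappa|z|^\alpha$ for all
$z\le t$. Taylor's formula gives $e^x\le1+x+x^2e^{\max(x,0)}$. Hence
\[
e^{\theta z}\,1_{\{z\le t\}}\le1+\theta z+\theta^2z^2e^{\kappa|z|^\alpha}
\]
for every real $z$, the case $z>t$ being trivial. It follows that
$\E[e^{\theta Z}1_{\{Z\le t\}}]\le e^{K\theta^2}$. Either some $Z_i$ exceeds $t$ or
none does, and Markov's inequality in each case yields
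\[
P\Big(\sum_{i=1}^nZ_i>t\Big)\le nP(Z>t)+e^{-\theta t}e^{nK\theta^2}
\le\Big(\frac{nK}{t^2}+e^{nK\theta^2}\Big)e^{-\kappa t^\alpha}.
\]
By hypothesis $n/t^2\to0$ and $n\theta^2=\kappa^2t^\alpha\cdot n/t^{2-\alpha}=o(t^\alpha)$.
The right side is therefore at most $2e^{-\kappa t^\alpha/2}$ for large $n$. The same
bound applies to $-Z$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
If $\Sigma_{ss}$ were singular, then $\Cov^{(n)}(S)$ would be singular almost surely,
contrary to Assumption~\ref{as:ic}. So $\Sigma_{ss}$ is invertible, and the law of
large numbers turns Equation~\ref{eq:ic} into
\begin{equation}\label{eq:pop}
\|\Sigma_{vs}\Sigma_{ss}^{-1}s\|_\infty\le1-\eta_0 .
\end{equation}
Let $t=(\lambda\,n^{(1+c)/2})^{1/2}$, so that $t=o(\lambda)$ and
$t=\omega(n^{(1+c)/2})$. Define the event
\[
A_n=\big\{\text{all entries of }\bX^T\bu\text{ and of }\bX^T\bX-n\Sigma
\text{ lie in }[-t,t]\big\}.
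\]

\emph{Lasso succeeds on $A_n$ for large $n$.}
All estimates in this step are uniform over $A_n$. There we have
$\bX^T\bu=o(\lambda)$ and $\bX^T\bX/n=\Sigma+o(1)$. Hence
$(\bS^T\bS)^{-1}=O(1/n)$, $Q=\Sigma_{ss}^{-1}\Sigma_{sv}+o(1)$ and
$\bR^T\bu=\bV^T\bu-Q^T\bS^T\bu=o(\lambda)$. For large $n$, the three terms of
Equation~\ref{eq:split} behave as follows.
\begin{itemize}
\item The quadratic $F$ has the unique minimizer
\[
w^*=\beta_s+(\bS^T\bS)^{-1}\big(\bS^T\bu-\tfrac{\lambda}{2}s\big)=\beta_s+O(\lambda/n).
\]
Since $\lambda=o(n)$, we have $\sign(w^*)=s$.
\item By Equation~\ref{eq:pop},
\[
H(v)\ge\big(\lambda-\lambda\|q\|_\infty-2\|\bR^T\bu\|_\infty\big)\|v\|_1
\ge\lambda\big(\eta_0-o(1)\big)\|v\|_1 .
\]
As $H(0)=0$, the unique minimizer of $H$ is $v=0$.
\item The last term is nonnegative, and it vanishes at $b_s=w^*$.
\end{itemize}
The point $b=(w^*,0)$ has $w=w^*$ and $v=0$. It minimizes all three terms, and no
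other point minimizes the first two. It is therefore the unique minimizer of $L$,
and its signs are those of $\beta$. Thus $\pi_n\le1-P(A_n)$ for large $n$.

\emph{The probability of $A_n$.}
The event involves a fixed number of sums. Each is a sum of $n$ i.i.d.\ copies of
$Z=X_j(g(S)+\epsilon)$ or of $Z=X_jX_k-\Sigma_{jk}$, where $j,k$ index coordinates.
By Assumption~\ref{as:data}, $\E Z=0$ and $|Z|\le C(1+|\epsilon|)$ for a constant $C$.
Chebyshev's inequality gives $1-P(A_n)=O(n/t^2)=o(n^{-c})$, which proves (i).

Under Equation~\ref{eq:tail}, $\E[Z^2e^{\kappa|Z|^\alpha}]$ is finite for
$\kappa=a/(2C^\alpha)$. The choice of $\alpha$ gives $t^{2-\alpha}=\omega(n)$ and
$t^\alpha=\omega(n^c)$. Lemma~\ref{lem:tail} now gives
$1-P(A_n)\le\exp(-\omega(n^c))$, which proves (ii). \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:converse}.}
Let $\br$ be the first column of $\bR$. By the law of large numbers,
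$\|\br\|_2^2/n$ tends to the first diagonal entry of
$\Sigma_{vv}-\Sigma_{vs}\Sigma_{ss}^{-1}\Sigma_{sv}$. Since $\Sigma$ is nonsingular,
this entry equals $\rho^2$ for some $\rho>0$. Together with Equation~\ref{eq:pop},
this shows that the event
\[
G_n=\big\{\bS^T\bS\text{ is invertible},\ |q_1|\le1,\ \max\nolimits_i|r_i|\ge\rho/2\big\}
\]
has probability at least $\frac12$ for large $n$. It depends only on $\bX$.

\emph{A necessary condition for success.}
Suppose that $G_n$ holds and that some minimizer of $L$ has the signs of $\beta$.
Keep its $w$ fixed, and move $v$ from $0$ to $(x,0,\dots,0)$. For small $|x|$ the last
term of Equation~\ref{eq:split} stays zero, so
\[
0\le H(v)=x^2\|\br\|_2^2-x\,(2\br^T\bu+\lambda q_1)+\lambda|x| .
\]
Dividing by $|x|$ and letting $x\to0$ from both sides gives
$|2\br^T\bu+\lambda q_1|\le\lambda$. Hence
\begin{equation}\label{eq:nec}
|\br^T\bu|\le\lambda .
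\end{equation}

\emph{One large error violates it.}
Condition on $\bX$ in $G_n$, take the first $i$ with $|r_i|\ge\rho/2$, and condition
also on all $\epsilon_j$ with $j\ne i$. Equation~\ref{eq:nec} then confines
$\epsilon_i$ to a fixed interval $J$ of length at most $4\lambda/\rho$. Put
$D=5/\rho$, and let $n$ be so large that $P(|\epsilon|\le\lambda/\rho)\ge\frac12$.
If $J$ meets $[-\lambda/\rho,\lambda/\rho]$, then $J\subseteq[-D\lambda,D\lambda]$.
If it does not, then $P(\epsilon\notin J)\ge\frac12\ge P(|\epsilon|>D\lambda)$.
In both cases $P(\epsilon\notin J)\ge P(|\epsilon|>D\lambda)$. Averaging proves
Equation~\ref{eq:lower}.

\emph{Choice of $\lambda_n$.}
Suppose that $c>0$ and that Equation~\ref{eq:tail} fails. Then for each integer
$k\ge1$ there are infinitely many $n$ with
\begin{equation}\label{eq:often}
P\big(|\epsilon|>Dk\,n^{(1+c)/2}\big)\ge e^{-n^c/k}.
\end{equation}
Indeed, otherwise $U=(|\epsilon|/(Dk))^\alpha$ would satisfy $P(U>n^c)<e^{-n^c/k}$
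for all large $n$. Consecutive values of $n^c$ differ by at most one, so
$P(U>y)\le e^{-(y-1)/k}$ for large $y$, and Equation~\ref{eq:tail} would hold.

Choose $n_1<n_2<\cdots$ such that $n_k$ satisfies Equation~\ref{eq:often} and
$k\le n_k^{(1-c)/4}$. Set $\lambda_n=k\,n^{(1+c)/2}$ for $n_k\le n<n_{k+1}$. This
sequence is $c$-admissible, because $k\to\infty$ and $\lambda_n\le n^{(3+c)/4}$.
By Equation~\ref{eq:lower}, $\pi_{n_k}\ge\frac12\exp(-n_k^c/k)$ for large $k$. This
violates Equation~\ref{eq:claim} for every $M>0$. \qed

\subsection{Related Work}

Three lines of earlier work bear on this paper.

\textbf{Sign recovery by Lasso} has been analyzed through optimality conditions by
\citet{fuchs2005}, \citet{tropp2006}, \citet{meinshausen2006}, \citet{zhao2006} and
\citet{wainwright2009}. The last two are closest to our argument. The point
$(w^*,0)$ is their candidate solution, and the vectors $q$ and $\bR^T\bu$ occur in
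their conditions. What differs is the verification: Equation~\ref{eq:split} replaces
the subgradient characterization, the dual vector and the uniqueness argument.
\citet{lahiri2021} gives necessary and sufficient conditions for selection
consistency in high dimensions, whereas Theorem~\ref{thm:converse} concerns the rate
in fixed dimension.

\textbf{Partial regression}, which replaces one block of regressors by its residuals
on another, is the classical device of \citet{frisch1933} and \citet{lovell1963}.
Equation~\ref{eq:split} applies it to the squared loss together with the linear part
of the penalty.

\textbf{Deviations of sums with stretched exponential tails} go back to
\citet{linnik1961} and \citet{nagaev1969}. The exponent in Equation~\ref{eq:tail},
and the idea that one large summand produces the lower bound, come from that theory.
\citet{eichelsbacher2003} give necessary and sufficient conditions for moderate
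deviations of i.i.d.\ sums. We claim no novelty for Lemma~\ref{lem:tail}. Its
truncation level and exponential tilt are those of \citet[Section~5]{brosset2020},
with a pointwise Taylor bound in place of their integration by parts.
\citet{bakhshizadeh2020} bound the truncated moment generating function in a
similar way.

\end{document}
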